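# Jointly Clustering Rows and Columns of Binary Matrices: The Sharp Threshold for Every Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ sign matrix is constant on the blocks formed by hidden row and column clusters of size $K$, and a random subset of its entries is observed with noise. Xu, Wu, Zhu, Hajek, Srikant and Ying gave upper and lower bounds, a factor $\sqrt{K\log n}$ apart in the noiseless case, on the number of observations needed to recover the clusters exactly. We determine this number up to a factor $1+o(1)$, for every fixed noise level and every $K\ge2$ with $n/K\to\infty$. Its order is $n^{3/2}\sqrt{\log n}/K+n\log n$. For $K\ll\sqrt{n/\log n}$, exact recovery is possible while almost every block is still unobserved. We also prove, with the exact constant, the incoherence conjecture on which their guarantee for convex programming depends.

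## I. Introduction

Users with the same taste rate similar items alike, so a rating matrix may have clusters of rows and of columns at once. When few ratings are known, the two clusterings help each other. Two users with no rated item in common can still be compared if they rated items from one cluster, although the item clusters are themselves unknown.

Xu et al. [1] studied this problem for binary ratings. They showed that exact cluster recovery needs order $n^{3/2}/K$ observations. Their combinatorial method treats rows and columns separately and succeeds with order $n^{3/2}\sqrt{\log n/K}$ noiseless observations. They asked for a tight analysis of maximum likelihood, and for a proof of a conjecture needed by their convex method. This paper supplies both.

- We prove a lower bound with an explicit constant. It combines two obstructions, the entropy of the two partitions and the exchange of two rows.
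- We show that maximum likelihood attains this bound for every cluster size, with or without noise.
- We show that the incoherence parameter of the rating matrix is $(1.057\ldots+o(1))\sqrt{\log r}$, where $r=n/K$.

Section II reviews related work, and Section III gives the model and a summary. Sections IV–VI state the three theorems. Section VII contains the proofs, and Section VIII concludes.

## II. Related Work

### A. Graph clustering and matching

Sharp exact recovery thresholds for block models with a fixed number of clusters appear in [4], [5]. Chen and Xu [6] allow growing numbers of clusters, up to constants. Here there are $r^2$ unknown block values, and for small $K$ most of them cannot be estimated at all. For large $K$ we adapt the leave-one-out refinement of [7].

Two further ideas come from database matching. The second moment argument over exchanges follows Cullina, Mittal and Kiyavash [8]. For bounded $K$ we use the two-level union bound of Wang and Hu [9], which charges the lower tail of the true score once for each way of splitting the true groups.

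### B. Biclustering

The model originates in [2], [3], where the aim is to predict ratings. Gao et al. [10] find minimax rates for estimating a partially observed biclustered matrix. Neither task requires exact clusters, and for small $K$ our threshold lies where ratings cannot be predicted.

The closest results on the clusters are recent. Even, Giraud and Verzelen [11] study fully observed Gaussian biclustering up to logarithmic factors, and show that exhaustive search gains from the column structure. Even [12] studies clustering with missing entries and no column structure. In our notation his critical observation rate is $\sqrt r/n$ up to logarithms, the scale of the combinatorial method in [1].

### C. Low-rank matrix completion

A bound on $\|UV^\top\|_\infty$ is unnecessary for noiseless completion [13], but it enters the guarantee of [1] for noisy entries. The local semicircle law [14] controls this quantity up to a factor $r^{o(1)}$. We use that law as an input and remove the factor.

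## III. Model and Main Results

### A. Model

Let $n=rK$ with $K\ge2$ and $r\to\infty$. The row partition $\sigma=\{C_1,\dots,C_r\}$ and the column partition $\tau=\{D_1,\dots,D_r\}$ are independent and uniform among partitions of $[n]$ into sets of size $K$. The $r\times r$ matrix $B$ has independent uniform signs, and $R_{ij}=B_{kl}$ on the block $C_k\times D_l$.

Independently, each entry of $R$ is flipped with a fixed probability $p\in[0,1/2)$ and observed with probability $q$ (written $1-\epsilon$ in [1]). The data matrix $Y$ is zero at unobserved entries. The expected number of observations is $m=n^2q$. The goal is to output $(\sigma,\tau)$, given $Y$, $K$ and $p$.

### B. Main Results

Put $\theta=1-2p$, and let $\lambda=K^2q$ be the expected number of observations in a block. Define
$$c(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big],\qquad h(t)=2-\sqrt{1+t}-\sqrt{1-t}.$$
Let $M_x$ be the posterior mean of a uniform sign given a Poisson$(x)$ number of copies, each flipped with probability $p$. Let $M_\infty$ be the sign itself. Set
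$$I(x)=\frac1x\int_0^x\mathbb E\,c(\theta M_u)\,du,\qquad J(x)=1-\big(\mathbb E\sqrt{1+\theta M_x}\big)^2 .$$
The threshold is at $\Gamma=1$, where
$$\Gamma=\min\{\Gamma_1,\Gamma_2\},\qquad \Gamma_1=\frac{K+1}{K}\cdot\frac{nq\,I(\lambda)}{2\log r},\qquad \Gamma_2=\frac{K-1}{K}\cdot\frac{nq\,J(\lambda)}{\log n}.$$

Since $(M_x)$ is a martingale, $I$ and $J$ are nondecreasing. They are continuous, and
$$I(x)\sim\tfrac x2c(\theta^2),\quad J(x)\sim xh(\theta^2)\quad(x\to0);\qquad I(\infty)=c(\theta),\quad J(\infty)=\tfrac12\big(1-\sqrt{1-\theta^2}\big).\tag{1}$$

Let $m^*$ be the value of $m$ at which $\Gamma=1$. As $\Gamma/q$ is nondecreasing in $q$, Theorems 1 and 2 show that, for each fixed $\delta>0$, recovery is impossible for $m\le(1-\delta)m^*$ and possible for $m\ge(1+\delta)m^*$. Using (1), the comparison (7) below and $c(\theta)\ge\theta^2/2\ge J(\infty)$,
$$m^*\sim\begin{cases}
n^{3/2}\sqrt{\log n\cdot\max\Big\{\dfrac{2}{3c(\theta^2)},\dfrac1{2h(\theta^2)}\Big\}}, & K=2,\\[3mm]
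2n^{3/2}\sqrt{\dfrac{\log(n/K)}{K(K+1)\,c(\theta^2)}}, & 3\le K\ll\sqrt{n/\log n},\\[3mm]
\dfrac{2n\log n}{1-2\sqrt{p(1-p)}}, & \sqrt{n/\log n}\ll K\ll n.
\end{cases}$$
The equation $\Gamma=1$ also covers the window $K\asymp\sqrt{n/\log n}$.

| Result | Order of observations | Runtime | Remark |
|---|---|---|---|
| Lower bound [1] | $n^{3/2}/K$ | | |
| Combinatorial method [1] | $n^{3/2}\sqrt{\log n/K}$ | exponential | $p=0$ only |
| **Theorems 1 and 2** | $n^{3/2}\sqrt{\log n}/K+n\log n$ | exponential | sharp constant, all $p<1/2$ |
| Convex method [1] with **Theorem 3** | $n^2\log n/K$ | polynomial | no conjecture needed |

For example, take $K=n^{0.4}$. Up to logarithms, the best method in [1] uses $n^{0.3}$ observations per row, while the threshold is $n^{0.1}$.

### C. Notations

Logarithms are natural, and a.a.s. means with probability $1-o(1)$. For a matrix $X$, $\|X\|$ is the spectral norm, $\|X\|_\infty$ is the largest absolute entry, and $X(A)$ is the sum of the entries in a set $A$.

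Under the null law $\mathbb Q$, entries are observed independently with probability $q$ and have independent uniform signs. Define
$$\ell(A)=\tfrac12\prod_{e\in A}(1+\theta Y_e)+\tfrac12\prod_{e\in A}(1-\theta Y_e),\qquad L(\sigma',\tau')=\prod_{C\in\sigma',\,D\in\tau'}\ell(C\times D).$$
Then $L(\sigma',\tau')$ is the density of $Y$ with respect to $\mathbb Q$ when the partitions are $(\sigma',\tau')$. We write $L$ for its value at the truth and $L'$ for its value at a candidate. A *piece* is a nonempty intersection of a true cluster with a candidate cluster. A true cluster is *broken* if it has at least two pieces.

## IV. Lower Bound

**Theorem 1.** *If $\limsup\Gamma<1$, then every algorithm recovers $(\sigma,\tau)$ with probability $o(1)$.*

When $\Gamma_1<1$, the likelihood of the truth is too small to single it out among all pairs of partitions. When $\Gamma_2<1$, many exchanges of two rows are at least as likely as the truth.

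**Comparison to previous work.** Theorem 1 of [1] gives failure with probability $1-\delta$ when $nK^2q^2<\delta$. Here failure is a.a.s., and it persists until $nK^2q^2$ and $nq$ both have order at least $\log n$.

## V. Maximum Likelihood Method

**Algorithm 1.** Output a pair $(\sigma',\tau')$ maximizing $L(\sigma',\tau')$, breaking ties uniformly.

The formulation in [1] maximizes over the block values. Algorithm 1 averages over them, so it maximizes the probability of recovering the clusters.

**Theorem 2.** *If $\liminf\Gamma>1$, then Algorithm 1 a.a.s. recovers $(\sigma,\tau)$.*

For $K\ll\sqrt{n/\log n}$ we have $\lambda\to0$ at the threshold. Almost all blocks are then empty, so no estimate of $R$ has expected accuracy above $1/2+o(1)$.

**Comparison to previous work.** Theorem 3 of [1] assumes $p=0$ and that $nKq^2$ exceeds a constant times $\log n$. For $K\le\sqrt{n/\log n}$, Theorem 2 uses fewer observations by a factor of order $\sqrt K$, and it allows noise.

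## VI. Convex Method

The convex method of [1] maximizes the inner product with $Y$, minus a nuclear norm penalty, over matrices with entries in $[-1,1]$. Let $B=U_B\Sigma_BV_B^\top$ be a singular value decomposition. The guarantee for the method involves $\mu=\sqrt r\,\|U_BV_B^\top\|_\infty$, and Conjecture 1 of [1] asserts that $\mu=\Theta(\sqrt{\log r})$ a.a.s.

**Theorem 3.** *As $r\to\infty$, in probability,*
$$\frac{\mu}{\sqrt{\log r}}\to2\sqrt{1-\frac{64}{9\pi^2}} .$$

Thus the condition $m>Cnr\max\{\log n,\mu^2\}$ in Theorem 4 of [1] becomes $m>C'nr\log n$, with the other hypotheses unchanged.

## VII. Proofs

### A. Preliminaries

Further erasures or flips cannot increase the optimal success probability. Also, $\Gamma$ is continuous and increasing in $q$, and it diverges at $q=1$. In Theorems 1 and 2 we may therefore assume that $\Gamma$ has a finite positive limit different from 1. Passing to subsequences, assume that $\Gamma_i\to\gamma_i\in(0,\infty]$, that $\lambda\to\lambda_\infty\in[0,\infty]$, and that $K$ is constant or tends to infinity.

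For Theorem 2 we may also assume $\theta<1$. Indeed, the limits $\gamma_i$ are continuous in $\theta$, so a little added noise keeps them above 1.

By (1), $I(x)\asymp J(x)\asymp\min\{x,1\}$. Hence $\Gamma\asymp\Gamma_2$ and $nq\min\{\lambda,1\}\asymp\log n$. There are two regimes.

- *Sparse:* $\lambda_\infty=0$. Then $K=o(\sqrt{n/\log n})$, so $K\le r$. Writing $c=c(\theta^2)$ and $h=h(\theta^2)$,
$$\Gamma_1\sim\frac{nK(K+1)q^2c}{4\log r},\qquad\Gamma_2\sim\frac{nK(K-1)q^2h}{\log n}.\tag{2}$$
- *Dense:* $\lambda_\infty>0$. Then $nq\asymp\log n$ and $r=O(\sqrt{n\log n})$.

Adding an observation $y$ to $A$ multiplies $\ell(A)$ by $1+\theta yM$, where $M$ is the posterior mean of a sign common to $A$. For $\theta<1$ we have $M=\tanh(\kappa Y(A))$ with $\kappa=\operatorname{artanh}\theta$. So one observation changes $\log\ell(A)$ by $O(1)$. Inside a true block this also holds for $\theta=1$.

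**Lemma 1.** *Condition on $R$ and suppose $\theta<1$.*

*(a) If $|A|\le K^2$, then $\mathbb E\log\ell(A)\le qI(\lambda)|R(A)|+O(|A|q^2)$, with equality for a true block.*

*(b) If $T$ is a sum of $\log\ell(A)$ over disjoint sets covering at most $v$ entries, then $\mathbb P(|T-\mathbb ET|>\xi vq)\le2e^{-\Omega(\xi^2vq)}$ for $0<\xi\le1$.*

*For true blocks, both statements also hold when $\theta=1$.*

*Proof.* (a) Observe each entry a Poisson$(q)$ number of times instead, with independent noise. This changes the mean by $O(|A|q^2)$. Put $x=|A|q$ and $y=R(A)/|A|$. The numbers $N_\pm$ of positive and negative observations are independent Poisson variables with means $x(1\pm\theta y)/2$. With $Z=N_+-N_-$ and $F(z)=\log\cosh\kappa z$, the mean of $\log\ell$ is
$$\Phi(x,y)=\mathbb EF(Z)+\tfrac x2\log(1-\theta^2).$$
It is even in $y$. It is convex in $y$ because
$$\partial_y^2\Phi=(x\theta/2)^2\,\mathbb E[F(Z+2)-2F(Z)+F(Z-2)]\ge0.$$
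Jensen's inequality gives $\Phi(x,0)\le0$. The update rule for $\ell$ gives $\partial_x\Phi(x,1)=\mathbb Ec(\theta M_x)$, so $\Phi(x,1)=xI(x)$; this step is valid for $\theta=1$ too. Hence $\Phi(x,y)\le|y|xI(\lambda)$.

(b) Expose the entries one at a time. The martingale increments are bounded and have conditional variance $O(q)$. Apply Freedman's inequality. ∎

In both regimes, a.a.s.
$$\log L=(1+o(1))(1-K^{-2})n^2qI(\lambda)=(1+o(1))\,2\Gamma_1(n-r)\log r.\tag{3}$$
In the dense regime this is Lemma 1. In the sparse regime, $\log\ell$ vanishes on blocks with fewer than two observations. A true block therefore contributes mean $\binom{K^2}2q^2(c+O(\lambda))$ and variance $O(\lambda^2)$, and Chebyshev's inequality applies.

The next lemma is the main tool in the sparse regime. Its proof is a first-order cluster expansion. Put
$$g(u)=\tfrac12\big[(1+\theta^2)^u+(1-\theta^2)^u\big]-1=u(u-1)\sum_{k\ge1}\frac{\theta^{4k}}{(2k)!}\prod_{j=2}^{2k-1}(j-u).$$
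The last sum is nonincreasing on $(0,2]$ and equals $c$ at $u=1$. Therefore
$$g(u)\le u(u-1)c\quad(0\le u\le2),\qquad h=-2g(1/2)\ge c/2.\tag{4}$$

For pairs $(\sigma,\tau)$ and $(\sigma',\tau')$, let $a=(nK)^{-1}\sum|P|^2$, summed over row pieces $P$. Define $b$ in the same way for columns. Then $a,b\in[1/K,1]$, and
$$W=\tfrac12n^2K^2(1-ab)\tag{5}$$
counts the unordered pairs of entries that share a block of $(\sigma,\tau)$ but not of $(\sigma',\tau')$. The count with the roles reversed is the same.

**Lemma 2.** *Suppose $\theta<1$ and $\lambda\to0$. Let $L,L'$ be the likelihoods of any two pairs of partitions. Let $\mathcal A_0$ be a partition of $[n]^2$ refining both systems of blocks, and put $L_0=\prod_{A\in\mathcal A_0}\ell(A)$. Let $W_0$ count the pairs of entries that share a block in both systems but not in $\mathcal A_0$. Uniformly in these choices and in $u,v\in[0,1]$,*
$$\log\mathbb E_{\mathbb Q}\big[L^uL'^vL_0^{1-u-v}\big]=q^2\big[W(g(u)+g(v))+W_0\,g(u+v)+O(\lambda(W+W_0))\big].$$

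*Proof.* Call two entries adjacent if they share a block in either system. Degrees are at most $2K^2$. Let $w(\Omega)$ be the conditional expectation of the product, given the set $\Omega$ of observed entries. It factors over the connected components of $\Omega$. Adding one entry changes it by a factor in $[\chi^{-1},\chi]$, where $\chi=(1-\theta)^{-3}$.

If a connected set $H$ lies in one member of $\mathcal A_0$, then $w(H)=1$. Otherwise $H$ contains one of the $2W+W_0$ adjacent pairs separated by $\mathcal A_0$. For these pairs, $w$ takes the values $1+g(u)$, $1+g(v)$ and $1+g(u+v)$, respectively $W$, $W$ and $W_0$ times.

For $z\in[0,1]$, let $\mathbb P_z$ be the law of $\Omega$ tilted by $w(\Omega)^z$, and put $\bar q=q/(1-q)$. Deleting a component $H$ shows that
$$\frac d{dz}\log\mathbb E\,w(\Omega)^z=\sum_{H\text{ connected}}\bar q^{|H|}w(H)^z\log w(H)\;\mathbb P_z(\Omega\text{ avoids }H\text{ and its neighbors}).$$
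Under $\mathbb P_z$, each entry is observed with probability at most $\chi\bar q$. So the last probability is $1-O(\lambda)$ when $|H|=2$.

A given adjacent pair lies in at most $(4eK^2)^{k-2}$ connected sets of size $k$. The terms with $|H|\ge3$ thus have total absolute value at most
$$(2W+W_0)\sum_{k\ge3}(4eK^2)^{k-2}(\chi\bar q)^k\,k\log\chi=O(\lambda q^2(W+W_0)).$$
Integrate over $z$, using $\int_0^1w^z\log w\,dz=w-1$. ∎

In the dense regime, associate a *profile* $\nu_S\in[-1,1]^n$ with each $S\subset C_k$. If $\lambda_\infty<\infty$ and $j\in D_l$, let $\nu_S(j)$ be the posterior mean of $B_{kl}$ given the entries in $S\times D_l$. If $\lambda_\infty=\infty$, let $\nu_S(j)=B_{kl}$. The score of row $i$ against a vector $\nu$ is
$$\mathrm{sc}_i(\nu)=\sum_j\log(1+\theta Y_{ij}\nu(j)).$$
Put $\psi(s)=1-\mathbb E(1+\theta M_{\lambda_\infty})^{1-s}\,\mathbb E(1+\theta M_{\lambda_\infty})^s$, so that $\psi(1/2)=J(\lambda_\infty)$.

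**Lemma 3.** *In the dense regime, fix a family of at most $n$ sets, each consisting of $(1-o(1))K$ rows of one true cluster. There is an event of probability $1-o(1)$ on which the following holds for each fixed $s\in(0,1)$. Uniformly over members $S\subset C_k$ and $S'\subset C_{k'}$ with $k\ne k'$, and over $i\in C_k\setminus S$,*
$$\log\mathbb E\big[e^{s(\mathrm{sc}_i(\nu_{S'})-\mathrm{sc}_i(\nu_S))}\,\big|\,B,\nu_S,\nu_{S'}\big]=-nq(\psi(s)+o(1)).\tag{6}$$

*Proof.* Let $\nu,\nu'$ be the values of the two profiles on $D_l$. The left side is $K\sum_l\log(1-q\phi_l)$, where
$$\phi_l=1-\sum_{y=\pm1}\frac{1+\theta yB_{kl}}2\Big(\frac{1+\theta y\nu'}{1+\theta y\nu}\Big)^s$$
and terms of weight zero are omitted. The $\phi_l$ are i.i.d. and bounded, also when $\theta=1$. The variables $\nu,\nu'$ are independent and symmetric, they converge in law to $M_{\lambda_\infty}$, and $\mathbb E[B_{kl}\mid\nu]=\nu$. Hence $\mathbb E\phi_l\to\psi(s)$.

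Apply Hoeffding's inequality. If $\lambda_\infty<\infty$, there are at most $n^2$ pairs and $r\gg\log n$. Otherwise there are at most $r^2$ distinct pairs of profiles. A diagonal argument covers all rational $s$, and convexity covers the rest. ∎

We also need a standard tilting estimate.

**Lemma 4.** *Let $Z_n\in[-\infty,\infty)$ satisfy $\log\mathbb Ee^{sZ_n}/\log n\to\varphi(s)$ on $(0,1)$, where $\varphi$ is differentiable, strictly convex and symmetric about $1/2$. Then $\mathbb P(Z_n\ge0)=n^{\varphi(1/2)+o(1)}$.*

*Proof.* Markov's inequality gives the upper bound. For $s>1/2$, Chernoff bounds show that $Z_n/\log n\to\varphi'(s)>0$ in probability under the law tilted by $e^{sZ_n}$. So $\mathbb P(Z_n\ge0)\ge n^{\varphi(s)-s\varphi'(s)-o(1)}$. Let $s\downarrow1/2$. ∎

### B. Proof of Theorem 1

**The case $\gamma_1<1$.** There are $N=n!/(K!^rr!)$ row partitions, and $\log N=(n-r)\log r+O(n)$. By change of measure, for every $u$ any estimator succeeds with probability at most
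$$\mathbb P(\log L>u)+\frac{e^u}{N^2}\sum_{\sigma',\tau'}\mathbb Q(\text{output}=(\sigma',\tau'))\le\mathbb P(\log L>u)+\frac{e^u}{N^2}.$$
Take $u=(1+\gamma_1)\log N$ and use (3).

Now suppose $\gamma_2<1\le\gamma_1$. It suffices to find, a.a.s., a diverging number of candidates at least as likely as the truth. The optimal rule, with uniform tie-breaking, then succeeds with probability $o(1)$.

**Sparse regime.** By (2) and (4),
$$\frac{\Gamma_2}{\Gamma_1}\sim\frac{4h}{c}\cdot\frac{K-1}{K+1}\cdot\frac{\log r}{\log n},\qquad\frac{4h}c\ge2.\tag{7}$$
The limit is at least 1 for fixed $K\ge3$. The same holds if $K\to\infty$, because $r\ge\sqrt n$. For $K=2$ and $\theta=1$ the limit is $4(2-\sqrt2)/(3\log2)>1$. Only $K=2$, $\theta<1$ remains.

Mark one row in each cluster. Let $L_{kk'}$ be the likelihood after exchanging the marked rows of $C_k$ and $C_{k'}$, and let $\mathcal E_{kk'}=\{L_{kk'}\ge L\}$. Here $W=4n$. Lemma 2 with $W_0=0$ gives
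$$\log\mathbb E(L_{kk'}/L)^s=4nq^2\big(g(s)+g(1-s)+o(1)\big).$$
By Lemma 4, $\mathbb P(\mathcal E_{kk'})=n^{-2\gamma_2+o(1)}$.

Events on disjoint pairs of clusters are independent. Two exchanges sharing one cluster give partitions that differ from each other in three clusters, so $W=6n$ between them. Hence
$$\mathbb P(\mathcal E_{kk'}\cap\mathcal E_{kk''})\le\mathbb E_{\mathbb Q}\sqrt{L_{kk'}L_{kk''}}=n^{-3\gamma_2+o(1)}.$$
The number of events that occur has mean $n^{2(1-\gamma_2)+o(1)}$ and variance at most $n^{3(1-\gamma_2)+o(1)}$. It diverges in probability.

**Dense regime.** Let $\xi=\min\{(1-\gamma_2)/2,1/4\}$. In each $C_k$, choose $K'=\lceil Kn^{-\xi}\rceil$ test rows at random, and call the remaining set $S_k$. Reveal $\tau$ and all the $S_k$. If $\lambda_\infty=\infty$, reveal $B$ too. The balanced assignments of the test rows remain equally likely a priori.

For the analysis, condition on $B$ and the non-test rows, assuming (6). The test rows are then independent. For a test row $i\in C_k$ and $k'\ne k$, put $Z_{ik'}=\mathrm{sc}_i(\nu_{S_{k'}})-\mathrm{sc}_i(\nu_{S_k})$. Uniformly,
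$$\mathbb P(Z_{ik'}\ge0)=n^{-\gamma_2+o(1)}.$$
This follows from Lemma 4, since $\psi$ is strictly concave unless $\theta=1$ and $\lambda_\infty=\infty$. In that case $Z_{ik'}\in\{0,-\infty\}$, and (6) gives the estimate directly.

For test rows $i\in C_k$ and $i'\in C_{k'}$, let $\mathcal E_{ii'}=\{Z_{ik'}\ge0,\ Z_{i'k}\ge0\}$. Two such events sharing a row constrain three independent rows. So the number that occur has mean $n^{2(1-\xi-\gamma_2)+o(1)}$ and variance at most $n^{3(1-\xi-\gamma_2)+o(1)}$. It is a.a.s. asymptotic to its mean.

If $\lambda_\infty=\infty$, exchanging $i$ and $i'$ changes the log-likelihood by exactly $Z_{ik'}+Z_{i'k}$, and we are done.

If $\lambda_\infty<\infty$, the same holds unless there is a *collision*. This means that some column cluster contains two observations from test rows of $C_k\cup C_{k'}$, at least one of them in row $i$ or $i'$. Under the law tilted by $e^{(Z_{ik'}+Z_{i'k})/2}$, the test entries are independent and each is observed with probability $O(q)$. A collision then has probability $O(r\cdot Kq\cdot K'Kq)=n^{-\xi+o(1)}$. Thus
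$$\mathbb P(\mathcal E_{ii'}\text{ and a collision})\le n^{-2\gamma_2-\xi+o(1)}.$$
By Markov's inequality, collisions affect a vanishing fraction of the events that occur. ∎

### C. Proof of Theorem 2: the sparse regime

Put
$$\Lambda_*=\tfrac12n^2K^2q^2c\sim\frac{2K}{K+1}\gamma_1\,n\log r .$$
For a true row cluster let $\omega=\sum_P|P|(1-|P|/K)$, summed over its pieces. The sum of $\omega$ over row clusters is $n(1-a)$, and likewise for columns.

Take $\mathcal A_0$ to consist of the products of a row piece and a column piece. Then $W_0=0$, and Lemma 2 with (4) and (5) gives
$$\mathbb P(L'\ge L)\le\mathbb E_{\mathbb Q}\sqrt{LL'}=e^{-(h+o(1))q^2W}\le e^{-(1/2-o(1))(1-ab)\Lambda_*}.\tag{8}$$

**Case 1: $K\to\infty$.** By (3), an event $\mathcal G=\{\log L\ge(1-o(1))\Lambda_*\}$ holds a.a.s. Put $x=ab$ and $s=1/(1+x)$. Apply Lemma 2 with $\mathcal A_0$ the singletons, so that $L_0=1$ and $W_0\le n^2K^2x/2$. Using (4),
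$$\begin{aligned}\log\mathbb P(L'\ge L,\mathcal G)&\le\log\mathbb E_{\mathbb Q}[L^sL'^s]-(2s-1-o(1))\Lambda_*\\&\le\Lambda_*\big[2(1-x)s(s-1)+2xs(2s-1)-(2s-1)+o(1)\big]\\&=-\Lambda_*\Big[\frac{1-x}{1+x}-o(1)\Big].\end{aligned}$$
Note that
$$\frac{1-x}{1+x}\ge1-\sqrt x\ge\frac{2-a-b}2.$$
Use (8) when $1-x$ is below a small constant, and the new bound otherwise. Since $\gamma_1>1$, there is a fixed $\delta\in(0,1)$ such that, for all candidates,
$$\mathbb P(L'\ge L,\mathcal G)\le r^{-(1+\delta)n(2-a-b)}.$$
The error probability is at most $o(1)+(1+\Sigma)^2-1$, where $\Sigma=\sum_{\sigma'\ne\sigma}r^{-(1+\delta)n(1-a)}$. We show that $\Sigma\to0$.

Label the clusters of $\sigma'$ so that each piece of size greater than $K/2$ keeps its true label. If $f$ clusters are broken, their rows receive labels from these $f$ clusters. Put $\eta=\delta/4$ and describe each broken cluster in one of two ways.

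- Suppose it has a piece of size $K-j>K/2$. Specify the other $j$ rows and their labels. Here $\omega\ge2j(1-j/K)$.
- Otherwise, specify its pieces of size at least $\eta K$, in at most $(1+1/\eta)^K$ ways. Give one label for each such piece and one for each of the $j$ remaining rows. Here $\omega\ge(1-\eta)j+(K-j)/2$, so $(1+\delta)\omega\ge j+\delta K/2$.

Each description lists some number $t\ge1$ of labels, and $f^t\le(f/r)r^t$. Hence
$$\Sigma\le\sum_{f\ge1}\binom rf\Big(\frac{fz}r\Big)^f\le\sum_{f\ge1}(ez)^f,$$
where
$$z=\sum_{1\le j<K/2}\Big[\frac{eK}j\,r^{1-2(1+\delta)(1-j/K)}\Big]^j+(1+1/\eta)^Kr^{1/\eta-\delta K/2}.$$
For $j\le\eta K$ the bracket is at most $er^{-\delta}$, because $K\le r$. For $j>\eta K$ it is at most $(e/\eta)r^{-\delta}$. The last term vanishes as $K,r\to\infty$. So $z\to0$, and $\Sigma\to0$.

**Case 2: $K$ fixed.** Following [9], group the candidates by their *pattern*, the list of all row and column pieces. A pattern determines $a$, $b$, the likelihood $L_0$ used in (8), and $\Lambda=(1-ab)\Lambda_*=q^2Wc$.

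Suppose the pattern breaks $f\ge1$ row and column clusters in total, into $d\ge2f$ pieces. Put
$$H_1=f\log(2r/f),\qquad H_2=(d-f)\log f.$$
There are at most $\binom{2r}fK^{Kf}=e^{H_1+O(f)}$ patterns with this $f$. On either side, $d'$ pieces can be grouped into $f'$ clusters in at most $f'^{\,d'}/f'!$ ways. So a pattern has at most $e^{H_2+O(f)}$ candidates.

Each piece of a broken cluster contributes at least $(K-1)/K$ to $\omega$, and $d\le Kf$. Therefore
$$n(2-a-b)\ge d(K-1)/K\ge d-f.$$
Also $1-ab=(1-a)\frac{1+b}2+(1-b)\frac{1+a}2$. Since $a,b\ge1/K$, we get
$$\Lambda\ge(\gamma_1-o(1))(d-f)\log r\ge f\log r.\tag{9}$$
It therefore suffices to prove, for a fixed $\xi>0$ and every pattern,
$$\mathbb P(\text{some candidate with this pattern has }L'\ge L)\le e^{-H_1-\xi f\log r}.\tag{10}$$

Fix a small $\eta>0$. If $f\le\eta r$, then $a,b\ge1-\eta$, and so
$$n(1-ab)\ge(1-\eta)\,d(K-1)/K.\tag{11}$$
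For $K=2$ and $f\le\eta r$, we have $d=2f$ and $H_1+H_2=f\log n$. By (2), (5) and (11), $hq^2W\ge(1-\eta)(\gamma_2-o(1))f\log n$. Then (8) gives (10).

For $K\ge3$ and $f\le\eta r$, use $2(K-1)\ge K+1$ in (11). For some fixed $\delta>0$ this gives
$$\Lambda\ge(1+\delta)\,d\log2r.\tag{12}$$
If also $f^2\le2r$, then
$$d\log2r-2(H_1+H_2)=(d-2f)\log(2r/f^2)\ge0,$$
and (8) again gives (10).

In all remaining cases $f^2>2r$, so $H_1\le H_2$. Moreover, for a fixed $\zeta>0$,
$$\sqrt{H_1}+\sqrt{H_2}\le(1-2\zeta)\sqrt\Lambda.$$
For $f>\eta r$, this follows from (9) and $H_1=O(f)$. For $f\le\eta r$, it follows from (12) and the Cauchy–Schwarz bound $(\sqrt{H_1}+\sqrt{H_2})^2\le d\log2r$.

Take $s=\frac12(1+\sqrt{H_2/\Lambda}-\sqrt{H_1/\Lambda})\in[1/2,1]$. Then
$$(1-s)^2\Lambda\ge H_1+\zeta^2\Lambda,\qquad s^2\Lambda\ge H_2.$$
Let $\mathcal G=\{\log(L/L_0)\ge(2s-1)\Lambda\}$, which depends only on the pattern. Markov's inequality, Lemma 2 and (4) give
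$$\mathbb P(\mathcal G^c)\le e^{(1-s)(2s-1)\Lambda}\,\mathbb E_{\mathbb Q}[L^sL_0^{1-s}]\le e^{-((1-s)^2-o(1))\Lambda},$$
$$\mathbb P(L'\ge L,\mathcal G)\le e^{-(2s-1)^2\Lambda}\,\mathbb E_{\mathbb Q}[L^sL'^sL_0^{1-2s}]\le e^{-(s^2+(1-s)^2-o(1))\Lambda}.$$
Use the first bound once, and the second once per candidate. With (9), this proves (10). ∎

### D. Proof of Theorem 2: the dense regime

Since Algorithm 1 is optimal, it suffices to construct some successful estimator. We recover the rows; the columns are symmetric. The proof has three parts: approximate recovery, estimates that omit one row, and a final assignment.

For a set $S$ of rows, put $T(S,\tau')=\sum_{D\in\tau'}\log\ell(S\times D)$. Let $V=KnqI(\lambda)\asymp K\log n$. Since $\gamma_1>1$, there is a fixed $\delta>0$ with
$$V\ge2(1+\delta)K\log r.\tag{13}$$
By Lemma 1, a.a.s. $T(C_k,\tau)=(1+o(1))V$ for all $k$. Also, a.a.s. every row has $O(\log n)$ observations. Misclassification is always counted after the best relabeling.

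**Proposition 1.** *For every sequence $\zeta_n\to0$ there is $\xi_n\to0$ such that a.a.s. the following hold.*

*(a) If $\log L(\sigma',\tau')\ge(1-\zeta_n)rV$, then $\tau'$ misclassifies at most $\xi_nn$ columns.*

*(b) If $|S|=K$ and $T(S,\tau)\ge(1-\zeta_n)V$, then $S$ has at least $(1-\xi_n)K$ rows in one true cluster.*

*Proof.* A.a.s., distinct rows of $B$ have inner product $O(\sqrt{r\log r})$, and so do distinct columns. Condition on such a $B$. For $|S|\le K$, put $x_k=|S\cap C_k|/K$ and $x(S)=\max_kx_k$. By Cauchy–Schwarz,
$$\sum_j|R(S\times\{j\})|\le K^2\sqrt r\,\|B^\top x\|_2\le nK\sqrt{x(S)+o(1)}.\tag{14}$$
The same holds with rows and columns interchanged.

(a) Fix $\eta>0$. Let $U$ and $U'$ be the unions of the row and column pieces of size at least $\eta K$, with $|U|=\alpha n$ and $|U'|=\beta n$. The *skeleton* of a labeled candidate consists of $U$, $U'$ and its labels on them. There are at most $((1+1/\eta)^nr^{r/\eta})^2=e^{O_\eta(n)}$ skeletons. Each has at most $r^{(2-\alpha-\beta)n}$ completions.

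For a candidate block $A$, put $A^\circ=A\cap(U\times U')$. Let
$$\rho=n^{-2}\sum_A|R(A^\circ)|\le\alpha\beta\le(\alpha+\beta)/2 .$$
Lemma 1 and a union bound over skeletons show that a.a.s., for all candidates,
$$\sum_A\log\ell(A^\circ)\le(\rho+\eta)rV.\tag{15}$$

Apply (14) to the part of each candidate cluster outside $U$ or $U'$. This gives
$$\sum_A|R(A\setminus A^\circ)|\le(2\sqrt\eta+o(1))n^2.\tag{16}$$
Since $\mathbb EY_e=q\theta R_e$, averaging $\ell(A)$ over the entries of $A\setminus A^\circ$ gives at most $\ell(A^\circ)\exp(q|R(A\setminus A^\circ)|)$. Markov's inequality and a union bound over all candidates now give, a.a.s.,
$$\log L'-\sum_A\log\ell(A^\circ)\le(2-\alpha-\beta)n\log r+3\sqrt\eta\,n^2q.\tag{17}$$

By (13), (15) and (17), a candidate as in (a) satisfies
$$1-\zeta_n\le\rho+\frac{1-\rho}{1+\delta}+O(\sqrt\eta),\tag{18}$$
with a constant independent of $\eta$. Thus $\rho\ge1-O(\sqrt\eta)$. By (16) and the column form of (14),
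$$1-O(\sqrt\eta)\le n^{-2}\sum_A|R(A)|\le\frac1r\sum_{D\in\tau'}\sqrt{x(D)+o(1)}.$$
So $x(D)$ has average $1-O(\sqrt\eta)$. Give each $D$ with $x(D)>1/2$ its majority label; these labels are distinct. At most $2K\sum_D(1-x(D))=O(\sqrt\eta\,n)$ columns are misclassified. Since $\eta$ is arbitrary, (a) follows.

(b) Repeat the argument for the blocks $S\times D_l$, with $U'=[n]$. The skeleton is now the union $U$ of the sets $S\cap C_k$ of size at least $\eta K$. Write $|U|=\alpha K$ and $\rho=(nK)^{-1}\sum_l|R(U\times D_l)|\le\alpha$.

There are at most $(1+r2^K)^{1/\eta}=e^{O_\eta(K)}$ skeletons. Each has at most $\binom n{(1-\alpha)K}\le e^Kr^{(1-\alpha)K}$ completions. So (15) and (17) hold for $T(S,\tau)$, with $\beta=1$ and their right sides divided by $r$. This gives (18) again, and (14) gives $x(S)\ge1-O(\sqrt\eta)$. ∎

**Estimates that omit one row.** For a set $E$ of at most $K+1$ rows, erase those rows and maximize the likelihood, with a fixed tie-breaking rule. Let $\hat\tau^E$ be the resulting column partition. The erasure changes every log-likelihood by $O(K\log n)=o(rV)$. By Proposition 1(a), a.a.s. every $\hat\tau^E$ misclassifies at most $\xi_nn$ columns.

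The misclassified set is independent of the positions observed in the rows of $E$. When it has at most $\xi_nn$ columns, the number of observations of $E$ in those columns is binomial with mean $O(\xi_nK\log n)$. If $\xi_n'\to0$ slowly enough, this number exceeds $\xi_n'K\log n$ with probability at most $n^{-3K}$. A union bound gives, a.a.s. for all $E$,
$$\#\{\text{observations of }E\text{ in columns misclassified by }\hat\tau^E\}=o(K\log n).\tag{19}$$

For a row $i$ and a $K$-set $S$, put $T_i(S)=T(S\setminus\{i\},\hat\tau^{S\cup\{i\}})$. This statistic does not use row $i$. By (19), $T_i(S)=T(S,\tau)+o(V)$ uniformly.

Let $\hat\sigma^i$ maximize $\min_{S\in\sigma'}T_i(S)$ over row partitions $\sigma'$. Comparing with $\sigma$ and using Proposition 1(b), its clusters can be numbered so that
$$|S_k^i\,\triangle\, C_k|=o(K)\quad\text{for all }i,k.$$
The estimator obtains this numbering, up to one common permutation, by majority overlap with $\hat\sigma^1$.

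For $j$ in a cluster $D$ of $\hat\tau^{S_k^i\cup\{i\}}$, define
$$\hat\nu_k^i(j)=\tanh\big(\kappa\,Y((S_k^i\setminus\{i\})\times D)\big).$$
For $i'\in C_k$, write $\nu^{i'}=\nu_{C_k\setminus\{i'\}}$. We claim that a.a.s.
$$\|\hat\nu_k^i-\nu^{i'}\|_1=o(n)\quad\text{for all }i,k\text{ and }i'\in C_k.\tag{20}$$
By (19) and the bound on observations per row, the $r$ sums defining $\hat\nu_k^i$ differ from the sums $Y(C_k\times D_l)$ by $o(K\log n)=o(r\lambda)$ in total. Removing row $i'$ does not affect this estimate. If $\lambda_\infty<\infty$, (20) follows because $\tanh$ is Lipschitz.

If $\lambda_\infty=\infty$, the inequality $B_{kl}Y(C_k\times D_l)\ge\theta\lambda/2$ fails independently for each block, with probability $e^{-\Omega(\lambda)}$. A.a.s., for every $k$ it fails for only $o(r)$ values of $l$. So all but $o(r)$ of the estimated sums have the correct sign and size at least $\theta\lambda/4$. This gives (20) again.

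Suppose $i'=i$ or $i\notin C_k$. Then neither vector in (20) uses row $i$. The difference of the scores of row $i$ against them is at most a constant times
$$\sum_j\mathbb I_{\{Y_{ij}\ne0\}}\,|\hat\nu_k^i(j)-\nu^{i'}(j)| .$$
Condition on $B$ and the other rows. When (20) holds for this pair, the sum has bounded independent terms and mean $o(\log n)$. Chernoff's bound and a union bound over $i,i'$ give, a.a.s. and uniformly,
$$\mathrm{sc}_i(\hat\nu_k^i)=\mathrm{sc}_i(\nu^{i'})+o(\log n).\tag{21}$$

**The final assignment.** Output a labeling $k(\cdot)$ with $K$ rows per label that maximizes $\sum_i\mathrm{sc}_i(\hat\nu^i_{k(i)})$.

Any other balanced labeling is obtained from the truth by cycles on disjoint sets of rows. Such a cycle consists of rows $i_1,\dots,i_t$ in distinct true clusters, with $t\ge2$, and moves $i_j$ to the cluster of $i_{j+1}$, where $i_{t+1}=i_1$. By (21), it changes the objective by $o(t\log n)$ plus
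$$Z=\sum_{j=1}^t\big[\mathrm{sc}_{i_j}(\nu^{i_{j+1}})-\mathrm{sc}_{i_j}(\nu^{i_j})\big].$$
All these profiles are determined by $B$ and the rows outside the cycle. Given those, the $t$ terms are independent.

Choose $\xi>0$ with $1+2\xi<\gamma_2$. Whenever (6) holds for the consecutive pairs, the conditional expectation of $e^{Z/2}$ is at most $n^{-(1+2\xi)t}$. Then $Z\ge-2\xi t\log n$ has conditional probability at most $n^{-(1+\xi)t}$. There are at most $n^t$ cycles of length $t$. By Lemma 3 and a union bound, a.a.s. every cycle strictly lowers the objective. The output is therefore $\sigma$. ∎

### E. Proof of Theorem 3

We approximate each row of $U_BV_B^\top$ by a linear function of the same row of $B$, with coefficients independent of that row. *Overwhelming probability* means $1-O(r^{-A})$ for every fixed $A$.

Put $X=B/\sqrt r$ and $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. The variance matrix of $H$ is doubly stochastic with spectrum $\{-1,0,1\}$, so Theorem 1.1 of [14] applies. Together with a net in $z$, it gives with overwhelming probability
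$$\|(H-z)^{-1}-m_{\rm sc}(z)\,\mathrm{Id}\|_\infty\le r^{0.001}(r\operatorname{Im}z)^{-1/2}\qquad(|z|\le10,\ \operatorname{Im}z\ge r^{-0.9}).\tag{22}$$
The standard bound $\|H\|\le3$ and the invertibility of $B$ [15] also hold with overwhelming probability. Work on these events.

Write $G=G(\eta)=(H-\mathrm i\eta)^{-1}$ and $\bar l=r+l$. We have $m_{\rm sc}(\mathrm i\eta)=\mathrm i\varrho$, where $\varrho=(\sqrt{\eta^2+4}-\eta)/2$. With $\eta_0=r^{-0.01}$,
$$\|G(\eta)-\mathrm i\varrho\,\mathrm{Id}\|_\infty\le\frac{r^{-0.3}}{1+\eta^2}\qquad(\eta\ge\eta_0).\tag{23}$$
For $\eta\le10$ this is (22). On the circle $|z|=10$, the left side of (22) is $O(r^{-0.33})$: use (22) and conjugation where $|\operatorname{Im}z|\ge r^{-1/3}$, and bounded derivatives elsewhere. The entries of $z^2((H-z)^{-1}-m_{\rm sc}(z)\mathrm{Id})$ are bounded and analytic outside this circle. The maximum principle gives (23) for $\eta>10$.

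**Linearization.** The singular value decomposition gives
$$(U_BV_B^\top)_{kl}=\frac2\pi\int_0^\infty G_{k\bar l}(\eta)\,d\eta.$$
Put $\eta_1=r^{-0.9}$. By (22), the interval $[\eta_1,\eta_0]$ contributes $o(r^{-1/2})$. For every singular value $t>0$,
$$\int_0^{\eta_1}\frac{t\,d\eta}{t^2+\eta^2}\le2\eta_1\int_{\eta_1}^\infty\frac{d\eta}{t^2+\eta^2},$$
since $\arctan x\le2x\arctan(1/x)$. Expanding in singular vectors and using $2|uv|\le u^2+v^2$,
$$\int_0^{\eta_1}|G_{k\bar l}|\,d\eta\le\eta_1\int_{\eta_1}^\infty\big(|G_{kk}|+|G_{\bar l\bar l}|\big)\frac{d\eta}\eta=O(\eta_1\log r).$$

Let $x_k$ be row $k$ of $X$, written as a column. Put
$$N_k(\eta)=(X^\top X-x_kx_k^\top+\eta^2)^{-1},\qquad F_k=\frac2\pi\int_{\eta_0}^\infty\eta\varrho\,N_k(\eta)\,d\eta .$$
These matrices are independent of row $k$. The Schur complement identities are
$$G_{k\bar l}=-\mathrm i\eta\,G_{kk}(N_kx_k)_l,\qquad \mathrm i\eta(N_k)_{ll'}=G_{\bar l\bar l'}-\frac{G_{\bar lk}G_{k\bar l'}}{G_{kk}}.\tag{24}$$
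By (23), they imply
$$\eta\varrho(N_kx_k)_l=G_{k\bar l}+O\Big(\frac{r^{-0.6}}{1+\eta^2}\Big),\qquad\|\eta N_k-\varrho\,\mathrm{Id}\|_\infty=O\Big(\frac{r^{-0.3}}{1+\eta^2}\Big).$$
Integrating, we obtain uniformly
$$(U_BV_B^\top)_{kl}=(F_kx_k)_l+o(r^{-1/2}),\qquad\|F_k-a_r\mathrm{Id}\|_\infty=O(r^{-0.3}).\tag{25}$$
Here $a_r=\frac2\pi\int_{\eta_0}^\infty\varrho^2d\eta\to\frac8{3\pi}$, by the substitution $\eta=1/\varrho-\varrho$.

**Covariances.** Write $F_k^2$ as a double integral. Since $\eta\varrho\le1$ and $\|N_k\|\le\eta^{-2}$, the strip $|\eta-\eta'|\le r^{-0.1}$ contributes $O(r^{-0.07})$ in norm. Off the strip, use
$$N_k(\eta)N_k(\eta')=\frac{N_k(\eta)-N_k(\eta')}{\eta'^2-\eta^2}.$$
Replacing $N_k$ by $(\varrho/\eta)\mathrm{Id}$ there costs $O(r^{-0.19})$ per entry, because $|\eta'^2-\eta^2|\ge(\eta'-\eta)^2$. Hence $\|F_k^2-v_r\mathrm{Id}\|_\infty=O(r^{-0.07})$ for a deterministic $v_r$.

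Given such an $F_1$, the variable $\|F_1x_1\|_2^2$ has mean $v_r+o(1)$ and variance $o(1)$. By (25) and the orthogonality of $U_BV_B^\top$, it also equals $1+o(1)$. Thus $v_r\to1$.

Let $w_{kl}$ be column $l$ of $F_k$ with its $l$th coordinate set to zero. Put $Z_{kl}=\sqrt r\langle x_k,w_{kl}\rangle$ and $s_r^2=v_r-a_r^2\to1-64/(9\pi^2)$. Then $\mu=\max_{k,l}|Z_{kl}|+O(1)$, and
$$\langle w_{kl},w_{kl'}\rangle=s_r^2\,\mathbb I_{\{l=l'\}}+O(r^{-0.07}),\qquad\|w_{kl}\|_\infty=O(r^{-0.3}).\tag{26}$$
Given $F_k$, each $Z_{kl}$ is a Rademacher sum. Hoeffding's inequality and a union bound give $\mu\le(2s_r+o(1))\sqrt{\log r}$ a.a.s.

**The matching lower bound.** Define $F_{kk'}$ by deleting both rows $k$ and $k'$. A second use of the last identity in (24) gives $\|F_k-F_{kk'}\|_\infty=O(r^{-0.6})$. So replacing $F_k$ by $F_{kk'}$ changes $w_{kl}$ by $O(r^{-0.1})$ in Euclidean norm. This change is independent of row $k$. With overwhelming probability it therefore changes every $Z_{kl}$ by at most $r^{-0.05}$. Let $\mathcal E$ be the intersection of all the events used so far.

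Fix $\xi\in(0,1)$. Put $u=(2-\xi)s_r\sqrt{\log r}$, $\beta=u/s_r^2$, and
$$\phi_{kl}=e^{\beta Z_{kl}-\beta^2s_r^2/2}\;\mathbb I_{\{|Z_{kl}-u|\le(\log r)^{1/4}\}}\;\mathbb I_{\mathcal E}.$$
Then $\phi_{kl}\le r^{(2-\xi)^2/2+o(1)}=o(r^2)$.

Given coefficients satisfying (26), the expansion $\log\cosh t=t^2/2+O(t^4)$ shows that the exponential factor has mean $1+o(1)$. Under the corresponding tilted law, $Z_{kl}$ has mean $u+o(1)$ and bounded variance. Since $\mathcal E$ has overwhelming probability, $\mathbb E\phi_{kl}=1+o(1)$.

For $(k,l)\ne(k',l')$, we have uniformly $\mathbb E\phi_{kl}\phi_{k'l'}\le1+o(1)$. If $k=k'$, apply the same expansion to $w_{kl}+w_{kl'}$. If $k\ne k'$, replace $F_k$ and $F_{k'}$ by $F_{kk'}$. This costs a factor $1+o(1)$ and makes the two sums conditionally independent.

Thus $\sum_{k,l}\phi_{kl}$ has mean $(1+o(1))r^2$ and variance $o(r^4)$. It is a.a.s. positive, so $\mu\ge u-o(\sqrt{\log r})$. Let $\xi\downarrow0$. ∎

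## VIII. Concluding Remarks

The exact recovery threshold in the model of [1] is $\Gamma=1$ for every cluster size, and the guarantee for the convex method no longer rests on a conjecture. Three questions remain. Algorithm 1 is an exhaustive search, and we do not determine how close to $m^*$ a polynomial-time method can come. The constant in $\Gamma_2$ uses that all clusters have the same known size, so unequal sizes need a separate analysis. Finally, the window $\Gamma=1+o(1)$ is not covered.
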